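\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\def\RR{\mathbb{R}}
\def\EE{\mathbb{E}}
\def\CC{\mathbb{C}}
\def\1{\mathbf{1}}
\def\cc{\mathbf{c}}
\def\cE{\mathcal{E}}
\def\cG{\mathcal{G}}
\def\cP{\mathcal{P}}

\title{The Mas-Colell--Shimomura bargaining set is subadditive,\\ and time-consistent under a common probabilistic prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study whether one contract in a coalitional game with uncertainty can belong to the bargaining set before, while and after the state is revealed. The bargaining set is the one used by Grabisch and Lorenzini for Bel coalitional games: that of Mas-Colell, with objections which strictly benefit all their members, as in Shimomura. Payoffs are efficient but need not be individually rational. We prove that $B(v+w)\subseteq B(v)+B(w)$ for all TU-games $v,w$. As a consequence, with finitely many states, risk-neutral agents and a common probabilistic prior, every efficient contract in the ex-ante bargaining set is payoff-equivalent to a contract which stays in the bargaining set at every node of a given public information tree. Such contracts always exist, even when all cores are empty. The result is sharp. When the priors are belief functions dominated by a common probability, these conclusions hold for all games if and only if the priors are one and the same probability, the information forms a tree, and every coalition incomparable with an objecting coalition may counter it. For superadditive games, a common probabilistic prior and two dates, existence holds with individually rational payoffs, in the steady bargaining set.
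\end{abstract}

\section{Introduction}\label{sec:intro}

A cooperative game with transferable utility (TU-game) specifies the worth $v(S)$ of each coalition $S$. When this worth depends on an unknown state of the world, the agents have to agree on a contract, that is, on a division in every state. Models of this kind go back to Charnes and Granot \cite{CG}, and include those of Suijs et al.\ \cite{Suijs}, the Bayesian coalitional games of Ieong and Shoham \cite{IS}, and the Bel coalitional games of Grabisch and Lorenzini, in which priors are belief functions. See \cite{survey} for a survey.

A contract can be challenged ex ante, at an interim date when some information has arrived, or ex post. Grabisch and Lorenzini \cite{GL} introduce a bargaining set and a strong bargaining set for the first of these situations, and the last one is classical. However, stability at each date separately does not give an agreement which lasts. For that, \emph{the same contract} must be stable at all dates.

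For the core, this question has led to the sequential cores of Kranich et al.\ \cite{KPP} and of Habis and Herings \cite{HH}. These are empty as soon as one ex-post game has an empty core, which is the usual situation in voting, and the existence theorem of \cite{HH} assumes that all ex-post games are convex. The closest work on bargaining sets is that of Hellman \cite{Hellman}, who considers sequences of games and obtains non-existence results, as well as sufficient conditions for stability in all subgames over a finite horizon. We know of no earlier result valid for all games. Applying a classical solution state by state does not work. With three agents and two states, the nucleolus and the Shapley value may fail ex ante, and there may be no contract at all in the Davis--Maschler bargaining set at both dates (Example~\ref{ex:vote}).

Our first main result (Theorem~\ref{th:sub}) concerns classical games. The bargaining set $B$ underlying \cite{GL}, taken over efficient payoff vectors, satisfies
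\begin{equation}\label{eq:sub}
B(v+w)\subseteq B(v)+B(w)\qquad\text{for all games } v,w.
\end{equation}
The same holds for the strong bargaining set, and for a compact subsolution which contains the core and the prekernel. The core satisfies the opposite inclusion, which is strict in general \cite{BdC}. For convex games, \eqref{eq:sub} reduces to the additivity of the core \cite{DK}, a form of the sandwich theorem of Frank \cite{Frank}. Thus this theorem extends to arbitrary set functions once the core is replaced by the bargaining set.

Our second main result (Theorem~\ref{th:main}) answers the question above. Suppose that the agents share a probabilistic prior and that information is public and arrives along a finite tree. Then every efficient ex-ante stable payoff, for instance the prenucleolus of the expected game, is delivered by a contract which is stable at every node. No assumption on the games is needed. The proof uses the side bets which make the ex-ante solutions of \cite{GL} unbounded: they leave enough freedom to stabilize all later dates. We also prove the converse. Among priors dominated by a common probability, the conclusion holds for all games exactly when the prior is common and additive, the information is a tree, and all incomparable coalitions are allowed to counter.

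As in \cite{GL}, individual rationality is not imposed in these two results. For superadditive games, a common probabilistic prior and two dates, Theorem~\ref{th:two} gives individually rational contracts in the steady bargaining set of Shimomura \cite{Shimomura}, hence in that of Zhou \cite{Zhou}, and implements every ex-ante core payoff in this way. This covers proper voting games, an application suggested in \cite{GL}. With three dates, such an implementation may be impossible (Example~\ref{ex:ir}).

Fixed-point proofs that the bargaining set of a single game is nonempty were given by Vohra \cite{Vohra} and Zhou \cite{Zhou}, and we borrow from the latter the observation that two coalitions with justified objections cannot cross. The new step is to balance the objections of two different games against each other, so that the same coalitions must object in both.

Section~\ref{sec:prel} recalls the necessary material, and Section~\ref{sec:bel} defines stability at all dates. Section~\ref{sec:sum} proves \eqref{eq:sub}, Section~\ref{sec:time} characterizes time consistency, and Section~\ref{sec:super} deals with superadditive games.

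\section{Preliminaries}\label{sec:prel}

\subsection{Dempster-Shafer theory}

Let $\Omega$ be a finite set of at least two states. A \emph{belief function} \cite{Shafer} is a set function $\nu(A)=\sum_{F\subseteq A}m(F)$, where $m$ is a probability distribution on the nonempty subsets of $\Omega$. The sets of positive mass are the \emph{focal elements}, and $\nu$ is a probability measure exactly when they are all singletons. The \emph{Choquet integral} of $X\in\RR^\Omega$ is
\[
\CC_\nu(X)=\sum_{F}m(F)\min_{\omega\in F}X(\omega).
\]
It is concave, piecewise linear, monotone and positively homogeneous, and $\CC_\nu(X+a)=\CC_\nu(X)+a$ for $a\in\RR$. If a probability $\pi$ satisfies $\pi\ge\nu$, then $\CC_\nu\le\EE_\pi$.

If the focal elements cover $\Omega$, Dempster's rule conditions $\nu$ on any nonempty event $E$: the mass of $F$ is moved to $F\cap E$, the mass of the empty set is discarded, and the rest is normalized. We shall only use that this is Bayes' rule for probabilities, and that conditioning on $\{\omega\}$ gives the Dirac measure at $\omega$.

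\subsection{Coalitional games and bargaining sets}

Let $N=\{1,\dots,n\}$ with $n\ge2$. A \emph{game} is a function $v:2^N\to\RR$ with $v(\emptyset)=0$, and $\|v\|=\max_S|v(S)|$. It is \emph{convex} if $v(S)+v(T)\le v(S\cup T)+v(S\cap T)$ for all $S,T$, and \emph{superadditive} if this holds for disjoint $S,T$. The unanimity game $\zeta_A$ equals $1$ on the supersets of $A$ and $0$ elsewhere. We write $\1_S$ for the indicator vector of $S$, and identify $x\in\RR^N$ with the additive game $x(S)=\sum_{i\in S}x_i$.

A vector $x$ is \emph{efficient} if $x(N)=v(N)$, and is an \emph{imputation} if in addition it is \emph{individually rational}, i.e., $x_i\ge v(\{i\})$ for all $i$. Its \emph{excess game} is $v-x$. The \emph{core} $C(v)$ consists of the efficient $x$ with $v-x\le0$. Two coalitions are \emph{incomparable} if neither contains the other, and they \emph{cross} if they are incomparable and intersect.

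\begin{definition}\label{def:barg}
Let $f$ be a game, thought of as an excess game. An \emph{objection} in $f$ is a pair $(S,y)$, where $S\ne\emptyset$, the vector of gains $y\in\RR^N$ is positive on $S$ and zero elsewhere, and $y(S)\le f(S)$. A coalition $T$ \emph{counters} it if $f(T)>y(T)$.

A \emph{rule} $R$ assigns to each nonempty $S$ a family $R(S)$ of coalitions. The objection is \emph{justified} if no $T\in R(S)$ counters it. The \emph{bargaining set} $B_R(v)$ is the set of efficient $x$ such that $v-x$ has no justified objection. The rule is \emph{rich} if each $R(S)$ contains all coalitions incomparable with $S$.
\end{definition}

If $R(S)$ contains all coalitions, we obtain the set $B$ of \eqref{eq:sub}. This is the bargaining set of Mas-Colell \cite{MC} with the strict objections of Shimomura \cite{Shimomura}, and it is the one adopted in \cite{GL}. The strong bargaining set of \cite{GL} corresponds to $R(S)=\{T:T\not\subseteq S\}$. Both rules are rich. We shall also use two smaller solutions.

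\begin{definition}
A game $f$ with $f(N)=0$ is \emph{matched} if for every $S$ with $f(S)>0$ there is a coalition $T$, incomparable with $S$, such that $f(T)\ge f(S)$. It is \emph{steady} if $T$ can always be chosen to cross $S$. We denote by $M(v)$, respectively $Z(v)$, the set of efficient $x$ such that $v-x$ is matched, respectively steady.
\end{definition}

The set $Z(v)$ is the steady bargaining set of \cite{Shimomura} for the grand coalition, a subset of the bargaining set of Zhou. Its elements are imputations, because no coalition crosses a singleton. All the solutions above are positively homogeneous in $v$.

Recall that the \emph{prekernel} consists of the efficient $x$ such that, for all $i\ne j$, the largest excess of a coalition containing $i$ but not $j$ equals the largest excess of a coalition containing $j$ but not $i$. It contains the prenucleolus, hence is nonempty \cite{PS}.

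The following facts are essentially known. Part (ii) uses the monotonic cover argument of Maschler, Peleg and Shapley \cite{MPS}. The coincidence of the core with the bargaining set of Shimomura on convex games is proved by Izquierdo and Rafels \cite{IR}, and it shows that the strengthening introduced in \cite{GL} is not needed for that purpose.

\begin{proposition}\label{prop:basic}
The following holds.
\begin{enumerate}
\item[(i)] If $R$ is rich, then $C(v)\subseteq Z(v)\subseteq M(v)\subseteq B_R(v)$. Moreover, $M(v)$ contains the prekernel.
\item[(ii)] A convex game $f$ with $\max_S f(S)>0$ has an objection which no coalition counters. Hence $B_R(v)=C(v)$ for every convex game $v$ and every rule $R$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The first two inclusions are clear. If $(S,y)$ is an objection and $T$ is incomparable with $S$ with $f(T)\ge f(S)$, then $y(T)<y(S)\le f(T)$, which gives the third. Let $x$ be in the prekernel and let $S$ have positive excess. Choose $i\in S$ and $j\notin S$. Some $T$ containing $j$ but not $i$ has at least the excess of $S$, and it is incomparable with $S$.

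(ii) Let $S$ be an inclusion-minimal maximizer of $f$, and put $\hat f(A)=\max_{A'\subseteq A}f(A')$ for $A\subseteq S$. The game $\hat f$ on $S$ is monotone. It is convex, as one sees by applying the convexity of $f$ to two maximizing subsets. Also, $\hat f(S)=f(S)>\hat f(S\setminus\{i\})$ for all $i\in S$. Its Shapley value $y$ is therefore positive on $S$, and it lies in the core of $\hat f$ \cite{Shapley}. Extend $y$ by zero outside $S$. Then $(S,y)$ is an objection, and for every $T$,
\[
f(T)\le f(T\cap S)+f(T\cup S)-f(S)\le f(T\cap S)\le y(T).
\]
The last assertion follows by taking $f=v-x$.
\end{proof}

\section{Bel coalitional games}\label{sec:bel}

A \emph{Bel coalitional game} \cite{GL} consists of a game $v_\omega$ on $N$ for each $\omega\in\Omega$, and of a belief function $\nu_i$ for each agent $i$, whose focal elements cover $\Omega$. We write $v_\bullet(S)$ for the random variable $\omega\mapsto v_\omega(S)$. The priors are \emph{compatible} if some probability $\pi_0$ satisfies $\pi_0\ge\nu_i$ for all $i$. This is the usual condition which excludes bets profitable to everybody \cite{BCGT}, and we assume it throughout. If $\nu_i=\pi$ for all $i$, where $\pi$ is a probability (necessarily of full support), we speak of a \emph{common probabilistic prior}.

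A feasible \emph{$S$-contract} is a map $\cc^S:\Omega\to\RR^S$ with $\sum_{i\in S}\cc^S_i\le v_\bullet(S)$. An \emph{efficient contract} is an $N$-contract $\cc$ for which equality holds in every state.

\begin{definition}\label{def:stable}
Let $E$ be a nonempty event, and let $U_i$ be the Choquet integral with respect to $\nu_i$ conditioned on $E$. A feasible $S$-contract $\cc^S$ \emph{blocks} the efficient contract $\cc$ at $E$ if $U_i(\cc^S_i)>U_i(\cc_i)$ for all $i\in S$. A coalition $T$ \emph{counterblocks} $\cc^S$ if it has a feasible contract $\cc^T$ such that
\[
U_i(\cc^T_i)\ge U_i(\cc^S_i)\quad(i\in T\cap S),\qquad U_i(\cc^T_i)\ge U_i(\cc_i)\quad(i\in T\setminus S),
\]
with at least one strict inequality. Given a rule $R$, the contract $\cc$ is \emph{stable at $E$} if every blocking $S$-contract is counterblocked by some $T\in R(S)$.
\end{definition}

For $E=\Omega$ and the two rules mentioned after Definition~\ref{def:barg}, we recover the efficient contracts of the ex-ante bargaining set and of the ex-ante strong bargaining set of \cite{GL}.

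An \emph{information structure} is a family $\cE$ of nonempty events which contains $\Omega$ and all singletons. Its members are the events which may become public knowledge. It is a \emph{tree} if any two members are nested or disjoint. For example, the blocks of a sequence of finer and finer partitions, going from no information to full information, form a tree.

\begin{definition}\label{def:tc}
A triple $((\nu_i)_{i\in N},\cE,R)$ is \emph{time-consistent} if, for every family of games $(v_\omega)_{\omega\in\Omega}$:
\begin{enumerate}
\item[(T1)] some efficient contract is stable at all events of $\cE$;
\item[(T2)] for every efficient contract $\cc$ stable at $\Omega$, there is an efficient contract $\cc'$, stable at all events of $\cE$, with $\CC_{\nu_i}(\cc'_i)=\CC_{\nu_i}(\cc_i)$ for all $i$.
\end{enumerate}
\end{definition}

To relate Definitions~\ref{def:barg} and~\ref{def:stable}, we use the convolution familiar from risk sharing \cite{BEK}. For $S\ne\emptyset$ and $X\in\RR^\Omega$, let
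\[
G_S(X)=\max\Big\{\sum_{i\in S}\CC_{\nu_i}(X_i)\;:\;\sum_{i\in S}X_i\le X\Big\},
\]
and put $G_\emptyset=0$. The maximum exists, since the problem is a feasible linear program whose value is at most $\EE_{\pi_0}(X)$. For $S\neq\emptyset$, the function $G_S$ is monotone, positively homogeneous and commutes with the addition of constants, so it is continuous. Giving zero to the additional agents, we get
\begin{equation}\label{eq:G}
\CC_{\nu_i}\le G_S\le G_T\le\EE_{\pi_0}\qquad(i\in S\subseteq T).
\end{equation}

\begin{lemma}\label{lem:red}
Let $\cc$ be an efficient contract.
\begin{enumerate}
\item[(i)] It is stable at $\Omega$ if and only if the game $f(S)=G_S(v_\bullet(S))-\sum_{i\in S}\CC_{\nu_i}(\cc_i)$ has no justified objection.
\item[(ii)] It is stable at $\{\omega\}$ if and only if $\cc(\omega)\in B_R(v_\omega)$.
\item[(iii)] Under a common probabilistic prior $\pi$, it is stable at $E$ if and only if
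\[
\sum_{\omega\in E}\pi(\omega)\cc(\omega)\in B_R(V_E),\qquad\text{where }V_E=\sum_{\omega\in E}\pi(\omega)v_\omega .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Adding constants to an optimal division of $v_\bullet(S)$ shows that the utility vectors of feasible $S$-contracts are exactly the vectors of $\RR^S$ with sum at most $G_S(v_\bullet(S))$. So the gains of blocking contracts are exactly the objections in $f$, and $T$ counterblocks if and only if $f(T)>y(T)$. This proves (i). In (ii) and (iii), all conditional priors are equal to one probability, and by \eqref{eq:G} the corresponding $G_S$ is its expectation. The same argument applies, and homogeneity gives the stated form.
\end{proof}

We write $V=V_\Omega$ for the expected game.

\begin{example}\label{ex:vote}
Three parties will share a unit budget after an election, and a decision requires two thirds of the seats. There are two equally likely states. In $\omega_1$ the parties have equal shares of the seats, so that any two of them win. In $\omega_2$ the shares are $(0.45,0.45,0.1)$, so that $v_{\omega_2}=\zeta_{\{1,2\}}$. Then $V(\{1,2\})=V(N)=1$ and $V(\{1,3\})=V(\{2,3\})=\frac12$. No contract is in the core at $\omega_1$.

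The Davis--Maschler bargaining set \cite{DM} of $v_{\omega_1}$ consists of the equal split, and that of $v_{\omega_2}$ is its core. A contract selecting from these sets has an expected payoff $x$ with $x_3=\frac16$ and, say, $x_2\ge\frac5{12}$. Ex ante, party 1 objects against party 3 through $\{1,2\}$, and party 3 cannot answer, because $\{3\}$ and $\{2,3\}$ have negative excess. So no contract is in this bargaining set, or in the kernel, at both dates. The statewise nucleolus and the Shapley contract both give $x=(\frac5{12},\frac5{12},\frac16)$, where $\{1,2\}$ is the only coalition with positive excess. They are not stable ex ante under any rule.

It also matters that objections are strict. If zero gains are allowed, as in \cite{MC}, a payoff outside the core is unstable whenever the coalitions with positive excess share a member, since the largest excess can be given entirely to that member. For contracts made of imputations, this happens ex ante if $x_3>0$, and at $\omega_1$ if $x_3=0$.

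On the other hand, the contract paying $(\frac12,\frac12,0)$ in both states is stable at both dates under any rich rule. It is in the core ex ante and at $\omega_2$, while at $\omega_1$ the coalitions $\{1,3\}$ and $\{2,3\}$ match each other.\hfill$\diamond$
\end{example}

\section{The bargaining set of a sum of games}\label{sec:sum}

The aim of this section is to prove the following.

\begin{theorem}\label{th:sub}
For all games $v,w$ on $N$ and every rich rule $R$,
\[
M(v+w)\subseteq M(v)+M(w)\qquad\text{and}\qquad B_R(v+w)\subseteq B_R(v)+B_R(w).
\]
If $R$ is not rich, there are games $v,w$ such that $C(v+w)\not\subseteq B_R(v)+B_R(w)$.
\end{theorem}

We need some notation. Let $\cP$ be the family of coalitions other than $\emptyset$ and $N$, and $\cG$ the space of games $u$ with $u(N)=0$. Let $H=\{t\in\RR^N:t(N)=0\}$ be the space of side payments, with Euclidean norm $|\cdot|$, and let $P$ be the orthogonal projection of $\RR^N$ onto $H$. The \emph{level sets} of $q\in\RR^N_+$ are the nonempty sets of the form $\{i:q_i>s\}$ with $s\ge0$. We write $a_+=\max(a,0)$.

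For $S\in\cP$ and $u\in\cG$, define the \emph{margin}
\[
\delta_S(u)=u(S)-\max\big(\{0\}\cup\{u(T):T\text{ incomparable with }S\}\big).
\]
It is continuous and positively homogeneous in $u$, and $\delta_S(u)\le u(S)$. The game $u$ is matched if and only if none of its margins is positive.

\begin{lemma}\label{lem:margin}
Let $u,u'\in\cG$.
\begin{enumerate}
\item[(i)] The coalitions $S$ with $\delta_S(u)>0$ form a chain under inclusion.
\item[(ii)] $\delta_S(u+u')\ge\delta_S(u)+\delta_S(u')$.
\item[(iii)] There is $\kappa>0$, depending only on $n$, such that $\max_S\delta_S(u-t)\ge\kappa|t|-2\|u\|$ for all $t\in H$.
\end{enumerate}
\end{lemma}

\begin{proof}
Two incomparable coalitions with positive margins would each have a larger value than the other, which proves (i). Part (ii) holds because a maximum of linear functions is subadditive.

For (iii), let $t\in H\setminus\{0\}$ and $S=\{i:t_i<0\}\in\cP$. A coalition incomparable with $S$ misses a member of $S$, so $\delta_S(-t)>0$. By compactness of the unit sphere of $H$ and homogeneity, $\max_S\delta_S(-t)\ge\kappa|t|$ for some $\kappa>0$. Now apply (ii) and $\delta_S(u)\ge-2\|u\|$.
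\end{proof}

Let $x^0$ be the equal split of $v(N)$. By (iii), every $x\in M(v)$ satisfies
\begin{equation}\label{eq:bound}
|x-x^0|\le 2\|v-x^0\|/\kappa .
\end{equation}
Thus $M(v)$ is compact. Outside the core it is also thin, since it lies in finitely many hyperplanes on which two incomparable coalitions have equal excess.

We shall use Brouwer's theorem in the following form.
\begin{enumerate}
\item[$(*)$] A continuous map $F$ from a Euclidean space to itself has a zero if $\langle F(t),t\rangle<0$ whenever $|t|$ is large enough.
\end{enumerate}
Indeed, otherwise $t\mapsto rF(t)/|F(t)|$ would have a fixed point in the ball of radius $r$, and such a point satisfies $|t|=r$ and $\langle F(t),t\rangle>0$.

The next lemma is the main step.

\begin{lemma}\label{lem:sep}
For each $S\in\cP$, let $O_S$ be an open subset of $\cG$ which is closed under addition and on which $\delta_S>0$. Let $O=\bigcup_SO_S$. If $f,g\in\cG$ and $f+g\notin O$, then there is $t\in H$ such that $f-t\notin O$ and $g+t\notin O$.
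\end{lemma}

\begin{proof}
Put $L=\|f\|+\|g\|$. For $u\in\cG$, define
\[
a_S(u)=\max\Big\{\min\big(1,\operatorname{dist}(u,\cG\setminus O_S)\big),\ \delta_S(u)-L\Big\},
\qquad q(u)=\sum_{S\in\cP}a_S(u)\1_S .
\]
The functions $a_S$ are continuous and nonnegative. Call $S$ \emph{active at $u$} if $a_S(u)>0$, that is, if $u\in O_S$ or $\delta_S(u)>L$. Active coalitions have positive margins, so they form a chain in $\cP$. It follows that $\min_iq_i(u)=0$, and that the active coalitions are exactly the level sets of $q(u)$.

1. We show that the map $F(t)=P\big(q(f-t)-q(g+t)\big)$ has a zero in $H$. Let $u=f-t$. We have
\[
\langle q(u),t\rangle=\sum_Sa_S(u)\,t(S),\qquad t(S)=f(S)-u(S)\le L-\delta_S(u).
\]
The term indexed by $S$ vanishes if $\delta_S(u)\le0$. It is at most $L$ if $0<\delta_S(u)\le L$, because then $a_S(u)\le1$. It is at most $-(\delta_S(u)-L)^2$ if $\delta_S(u)>L$. By Lemma~\ref{lem:margin}(iii),
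\[
\langle q(f-t),t\rangle\le2^nL-(\kappa|t|-3L)_+^2 .
\]
The same bound holds for $\langle q(g+t),-t\rangle$. The sum of these two quantities is $\langle F(t),t\rangle$, so $(*)$ applies.

2. Let $F(t)=0$. The vectors $q(f-t)$ and $q(g+t)$ differ by a multiple of $\1_N$, and both have minimum $0$. They are therefore equal, and the same coalitions are active at $f-t$ and at $g+t$.

Suppose that $S$ is one of them. If both games belong to $O_S$, so does their sum $f+g$, contrary to the assumption. Otherwise one of the two margins exceeds $L$ and the other is positive, whence
\[
L\ge(f+g)(S)\ge\delta_S(f-t)+\delta_S(g+t)>L,
\]
which is absurd. Hence no coalition is active, and neither game belongs to $O$.
\end{proof}

The set of games in which $S$ has a justified objection need not be open, so we have to enlarge it. For a vector $y$ positive on $S$ and zero elsewhere, let $\mu(y)=\min_{i\in S}y_i$. For $0<\eta\le\frac12$, let $J_S^\eta$ be the set of $u\in\cG$ for which some such $y$ satisfies
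\begin{equation}\label{eq:J}
u(S)>y(S)-\eta\mu(y),\qquad u(T)<y(T)+\eta\mu(y)\quad\text{for all }T\in R(S).
\end{equation}

\begin{lemma}\label{lem:thick}
Let $R$ be rich and $S\in\cP$.
\begin{enumerate}
\item[(i)] The set $J_S^\eta$ is open and closed under addition, and $\delta_S>0$ on it. It contains every $u\in\cG$ in which $S$ has a justified objection.
\item[(ii)] If $S$ has no justified objection in $h\in\cG$, then $h\notin J_S^\eta$ for all sufficiently small $\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The set is a union, over $y$, of open sets. It is closed under addition because $\mu(y)+\mu(y')\le\mu(y+y')$. A justified objection satisfies \eqref{eq:J}. Finally, suppose that \eqref{eq:J} holds. Then $u(S)>y(S)-\frac12\mu(y)>0$. If $T$ is incomparable with $S$, then $T\in R(S)$ and $y(T)\le y(S)-\mu(y)$, so that $u(T)<y(S)-\frac12\mu(y)<u(S)$.

(ii) The sets $J_S^\eta$ increase with $\eta$, so suppose that $h$ belongs to all of them. In particular $h(S)>0$. Consider the polyhedron $Q$ of triples $(z,s,\eta)\in\RR^N\times\RR\times\RR$ defined by
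\begin{gather*}
z_i\ge1\ \ (i\in S),\qquad z_i=0\ \ (i\notin S),\qquad s\,h(S)\ge\tfrac12,\\
s\,h(S)\ge z(S)-\eta,\qquad s\,h(T)\le z(T)+\eta\quad(T\in R(S)).
\end{gather*}
If $y$ satisfies \eqref{eq:J} for $u=h$, then $(y/\mu(y),1/\mu(y),\eta)\in Q$. So the projection of $Q$ on the last coordinate contains $(0,\frac12]$. A projection of a polyhedron is closed, hence $Q$ contains a point $(z,s,0)$. Here $s>0$, and $(S,z/s)$ is a justified objection in $h$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sub}]
Let $x$ be efficient for $v+w$. Write $x=x'+x''$, with $x'$ efficient for $v$ and $x''$ efficient for $w$, and put $f=v-x'$ and $g=w-x''$. For $t\in H$, the excess games of $x'+t$ in $v$ and of $x''-t$ in $w$ are $f-t$ and $g+t$.

1. If $x\in M(v+w)$, take $O_S=\{u\in\cG:\delta_S(u)>0\}$. By Lemma~\ref{lem:margin}(ii), Lemma~\ref{lem:sep} applies. It gives $t$ with $x'+t\in M(v)$ and $x''-t\in M(w)$.

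2. If $x\in B_R(v+w)$ and $R$ is rich, Lemma~\ref{lem:thick}(ii) gives $\eta$ such that $f+g\notin J_S^\eta$ for all $S\in\cP$. Apply Lemma~\ref{lem:sep} with $O_S=J_S^\eta$. By Lemma~\ref{lem:thick}(i), no $S\in\cP$ has a justified objection in $f-t$ or in $g+t$, and $N$ has no objection at all. Hence $x'+t\in B_R(v)$ and $x''-t\in B_R(w)$.

3. Suppose that $S,T$ are incomparable and $T\notin R(S)$. Choose $i\in S\setminus T$ and $j\in T\setminus S$. Let $v(S)=v(T)=1$, $v(N)=0$, and $v(A)=-1$ for all other $A\in\cP$. Let $w(A)=-1$ if $A$ contains exactly one of $i,j$, and $w(A)=0$ otherwise. Then $0\in C(v+w)$.

The game $w=2\zeta_{\{i,j\}}-\1_{\{i,j\}}$ is convex, so $B_R(w)=C(w)$ is the segment of vectors $x^s=s(\1_{\{i\}}-\1_{\{j\}})$ with $|s|\le1$. This segment is symmetric, so it suffices to show that no $x^s$ belongs to $B_R(v)$. In $v-x^s$, the coalition $S$ has value $1-s$, the coalition $T$ has value $1+s$, and all other values are nonpositive. If $s<1$, an objection of $S$ with $y(S)=1-s$ can be countered only by $T$, so it is justified. If $s=1$, an objection of $T$ with $y(T)=2$ cannot be countered.
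\end{proof}

\section{Time consistency of the bargaining set}\label{sec:time}

\begin{theorem}\label{th:main}
Let $(\nu_i)_{i\in N}$ be compatible priors, $\cE$ an information structure and $R$ a rule. This triple is time-consistent if and only if the following three conditions hold:
\begin{enumerate}
\item[(a)] the agents have a common probabilistic prior;
\item[(b)] $\cE$ is a tree;
\item[(c)] $R$ is rich.
\end{enumerate}
Moreover, under (a) and (b), every $x\in M(V)$ is the expected payoff of an efficient contract whose conditional expected payoff belongs to $M(V_E/\pi(E))$ at every $E\in\cE$. This applies to all points of the core and of the prekernel of $V$.
\end{theorem}

\begin{proof}
1. \emph{Sufficiency.} Assume (a) and (b). Let $\sigma$ be either $M$, or $B_R$ with $R$ rich, and let $x_\Omega\in\sigma(V)$. We define $x_E\in\sigma(V_E)$ for $E\in\cE$ by descending the tree.

Suppose that $x_E$ is defined and $|E|\ge2$. The maximal members $E_1,\dots,E_k$ of $\cE$ strictly contained in $E$ are pairwise disjoint, and they cover $E$ because $\cE$ contains the singletons. So $V_E=V_{E_1}+\dots+V_{E_k}$. Applying Theorem~\ref{th:sub} repeatedly, we write
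\[
x_E=x_{E_1}+\dots+x_{E_k}\qquad\text{with }x_{E_l}\in\sigma(V_{E_l}).
\]
Finally, put $\cc(\omega)=x_{\{\omega\}}/\pi(\omega)$. This contract is efficient, and $\sum_{\omega\in E}\pi(\omega)\cc(\omega)=x_E$ for all $E\in\cE$.

For $\sigma=B_R$, Lemma~\ref{lem:red}(iii) gives (T2), and also (T1) since $B_R(V)\ne\emptyset$ by Proposition~\ref{prop:basic}(i). For $\sigma=M$ we obtain the last assertion.

\medskip
2. \emph{Necessity of (a).} Suppose that (a) fails. We construct convex games $v_\omega$ for which no efficient contract is stable at $\Omega$ and at all singletons, so that (T1) fails. Let $\cc$ be stable at all singletons. For convex games this means that $\cc(\omega)\in C(v_\omega)$ for all $\omega$. By Proposition~\ref{prop:basic}(ii), it suffices to show that the game $f$ of Lemma~\ref{lem:red}(i) is convex and that $f(N)>0$.

2.a. Assume that $\CC_{\nu_i}\ne G_N$ for some agent, say $i=1$. By \eqref{eq:G}, after a translation and a scaling, there is $X$ with $\CC_{\nu_1}(X)=0$ and $G_N(X)=1$. Take the convex games
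\[
v_\omega(S)=X(\omega)\,\zeta_{\{1\}}(S)+|S\setminus\{1\}|^2 .
\]
Then $G_S(v_\bullet(S))=\gamma(S)+|S\setminus\{1\}|^2$, where $\gamma(S)=G_S(X)$ if $1\in S$ and $\gamma(S)=0$ otherwise. By \eqref{eq:G}, $\gamma$ takes its values in $[0,1]$.

To prove that $f$ is convex, we check that the second differences
\[
f(S\cup\{j,k\})-f(S\cup\{j\})-f(S\cup\{k\})+f(S)\qquad(j\ne k,\ \ j,k\notin S)
\]
are nonnegative. If $j,k\ne1$, the quadratic term contributes $2$ and $\gamma$ contributes at least $-2$. If $k=1$, the difference equals $G_{S\cup\{1,j\}}(X)-G_{S\cup\{1\}}(X)\ge0$.

The core constraints for $\{1\}$ and $N\setminus\{1\}$ force $\cc_1=X$ and $\sum_{j\ne1}\cc_j=(n-1)^2$. Hence
\[
\sum_{i\in N}\CC_{\nu_i}(\cc_i)\le\CC_{\nu_1}(X)+\sum_{j\ne1}\EE_{\pi_0}(\cc_j)=(n-1)^2,
\]
and $f(N)\ge1$.

2.b. Otherwise all agents have the same prior $\nu$, and $G_S=\CC_\nu$ for all $S\ne\emptyset$ by \eqref{eq:G}. Since $\nu$ is not a probability, some focal element has at least two states. Let $A$ consist of one of them, so that $\varepsilon=1-\nu(A)-\nu(\Omega\setminus A)>0$. Take $v_\omega=\zeta_{\{1\}}$ for $\omega\in A$ and $v_\omega=\zeta_{\{2\}}$ otherwise. These games are additive, so $\cc$ pays $1$ to agent 1 on $A$, pays $1$ to agent 2 outside $A$, and pays nothing else. Then $f=\varepsilon\zeta_{\{1,2\}}$, which is convex with $f(N)>0$.

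\medskip
From now on we assume (a). We describe a family of games through the weighted games $V_{\{\omega\}}=\pi(\omega)v_\omega$, which are zero in all states not mentioned. Since $B_R(0)=\{0\}$, a contract stable at all singletons pays zero in those states. Note also that every efficient vector of $V$ is the expected payoff of some efficient contract.

\medskip
3. \emph{Necessity of (b).} Let $E,E'\in\cE$ be neither nested nor disjoint. Choose $\omega_1\in E\setminus E'$, $\omega_2\in E\cap E'$ and $\omega_3\in E'\setminus E$, and give these states the weighted games $\zeta_{\{1,2\}}$, $-\zeta_{\{1,2\}}$ and $\zeta_{\{1,2\}}$, respectively. Then $V_E=V_{E'}=0$ and $\1_{\{1\}}\in C(V)$.

Suppose that a contract stable at all events of $\cE$ has expected payoff $\1_{\{1\}}$, and let $x^l=\pi(\omega_l)\cc(\omega_l)$. Stability at $E$ and $E'$ gives $x^1+x^2=x^2+x^3=0$, while $x^1+x^2+x^3=\1_{\{1\}}$. So $x^2=-\1_{\{1\}}$, and the weighted excess game at $\omega_2$ is $\1_{\{1\}}-\zeta_{\{1,2\}}$. In this game nobody counters the objection $(\{1\},\1_{\{1\}})$. Hence (T2) fails.

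\medskip
4. \emph{Necessity of (c).} If $R$ is not rich, take as weighted games in two states the games $v,w$ from the last assertion of Theorem~\ref{th:sub}. The expected payoff of a contract stable at all singletons belongs to $B_R(v)+B_R(w)$, which misses a point of $C(V)$. Hence (T2) fails.
\end{proof}

In particular, both bargaining sets of \cite{GL} are time-consistent on every tree under a common probabilistic prior. The decomposition also applies when payments are made over an infinite horizon.

\begin{corollary}
Let $v_0,v_1,\dots$ be a bounded sequence of games, let $0<\beta<1$, and let $W_k=\sum_{l\ge0}\beta^lv_{k+l}$ be the continuation game at date $k$. For every $z_0\in M(W_0)$ there are payoffs $x_k\in M(v_k)$ such that $\sum_{l\ge0}\beta^lx_l=z_0$ and $\sum_{l\ge0}\beta^lx_{k+l}\in M(W_k)$ for all $k$.
\end{corollary}

\begin{proof}
Since $W_k=v_k+\beta W_{k+1}$, Theorem~\ref{th:sub} gives recursively $z_k=x_k+\beta z_{k+1}$ with $x_k\in M(v_k)$ and $z_{k+1}\in M(W_{k+1})$. The sequence $(z_k)$ is bounded by \eqref{eq:bound}, so $z_k=\sum_{l\ge0}\beta^lx_{k+l}$.
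\end{proof}

\section{Superadditive Bel coalitional games}\label{sec:super}

In a voting game one wants nonnegative shares, which Theorem~\ref{th:main} does not guarantee. We show that they can be obtained when the games are superadditive and there are two dates, ex ante and ex post. Monotone voting games in which any two winning coalitions intersect are superadditive.

The existence statement has a version for ambiguous priors. For an efficient contract $\cc$, let
\[
e_\cc(S)=G_S\Big(v_\bullet(S)-\sum_{i\in S}\cc_i\Big).
\]
This is the total gain available to $S$ if each member applies the Choquet integral to the \emph{difference} between the new payoff and the standing one. Under a common probabilistic prior, $e_\cc$ is the excess game $V-\EE_\pi(\cc)$. For other priors it differs in general from the game of Lemma~\ref{lem:red}(i), since it gives no value to hedging the standing contract. There is thus no conflict with Theorem~\ref{th:main}.

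\begin{theorem}\label{th:two}
Suppose that every $v_\omega$ is superadditive.
\begin{enumerate}
\item[(i)] For all compatible priors, there is an efficient contract $\cc$ such that $\cc(\omega)\in Z(v_\omega)$ for all $\omega$ and $e_\cc$ is steady. Under a common probabilistic prior, the latter condition reads $\EE_\pi(\cc)\in Z(V)$.
\item[(ii)] Under a common probabilistic prior, every $x\in C(V)$ is the expected payoff of a contract with $\cc(\omega)\in Z(v_\omega)$ for all $\omega$.
\end{enumerate}
In both cases the contract is individually rational in every state.
\end{theorem}

\begin{proof}
For $u\in\cG$ and $S\in\cP$, let
\[
b_S(u)=\Big(u(S)-\max\big(\{0\}\cup\{u(T):T\text{ crosses }S\}\big)\Big)_+,
\qquad r(u)=\sum_{S\in\cP}b_S(u)\1_S .
\]
The map $r$ is continuous, and $u$ is steady if and only if $r(u)=0$. Now call $S$ active if $b_S(u)>0$. Two active coalitions cannot cross, so they are nested or disjoint.

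1. \emph{If $u$ is superadditive, then $u(A)>0$ for every level set $A$ of $r(u)$.} Indeed, let $i\in A$ and let $S$ be the smallest active coalition containing $i$. Every $j\in S$ belongs to all active coalitions containing $i$, so $r_j(u)\ge r_i(u)$ and $S\subseteq A$. Hence $A$ is the disjoint union of the maximal active coalitions contained in it, and superadditivity gives $u(A)>0$. Since $u(N)=0$, it follows that $\min_ir_i(u)=0$.

2. Let $f\in\cG$, $t\in H$ and $b_S=b_S(f-t)$. If $S$ is active, then $t(S)\le\|f\|-b_S$. Therefore
\[
\langle r(f-t),t\rangle\le\sum_Sb_S(\|f\|-b_S)\le\tfrac12\sum_S\big(\|f\|^2-b_S^2\big).
\]
As $b_S\ge\delta_S(f-t)$, Lemma~\ref{lem:margin}(iii) yields a constant $K_f$ such that
\begin{equation}\label{eq:coer}
\langle r(f-t),t\rangle\le K_f-\tfrac14\kappa^2|t|^2\qquad(t\in H).
\end{equation}

3. We prove (i). Fix an efficient contract $\cc^0$. For $t=(t_\omega)\in H^\Omega$, put
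\[
\cc(\omega)=\cc^0(\omega)+t_\omega,\qquad u_\omega=v_\omega-\cc(\omega),\qquad u_0=e_\cc .
\]
These games belong to $\cG$, since $G_N(0)=0$, and they depend continuously on $t$. They are all superadditive. For $u_0$, this follows from the monotonicity of $G_{S\cup T}$ and from $G_{S\cup T}(X+Y)\ge G_S(X)+G_T(Y)$ for disjoint nonempty $S,T$. Define
\[
F_\omega(t)=P\Big(r(u_\omega)+\frac{r(u_0)}{1+|r(u_0)|}\Big).
\]
The second term is bounded, so by \eqref{eq:coer} we have $\sum_\omega\langle F_\omega(t),t_\omega\rangle<0$ for large $t$. By $(*)$ there is $t$ with $F_\omega(t)=0$ for all $\omega$.

Suppose that $r(u_0)\ne0$, and let $A=\{i:r_i(u_0)>0\}$. By step 1, $u_0(A)>0$ and $A\ne N$. Each $r(u_\omega)$ is a constant vector minus a positive multiple of $r(u_0)$. So it is not constant, and $N\setminus A$ is the set on which it is maximal, hence one of its level sets. By step 1, $u_\omega(N\setminus A)>0$ for all $\omega$, and therefore $u_0(N\setminus A)>0$. This contradicts
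\[
u_0(A)+u_0(N\setminus A)\le u_0(N)=0 .
\]
Thus $r(u_0)=0$. Each $r(u_\omega)$ is then constant, hence zero by step 1.

4. We prove (ii). Choose $\cc^0$ with expected payoff $x$, and restrict $t$ to the subspace $\sum_\omega\pi(\omega)t_\omega=0$, with the scalar product $\sum_\omega\pi(\omega)\langle t_\omega,t'_\omega\rangle$. The map
\[
F_\omega(t)=P\Big(r(u_\omega)-\sum_{\omega'}\pi(\omega')r(u_{\omega'})\Big)
\]
takes its values in this subspace, and its scalar product with $t$ is $\sum_\omega\pi(\omega)\langle r(u_\omega),t_\omega\rangle$. By \eqref{eq:coer} and $(*)$, it has a zero. At this zero the vectors $r(u_\omega)$ differ by constants and have minimum $0$, so they are equal. If they were nonzero, their common support $A$ would satisfy $u_\omega(A)>0$ for all $\omega$. This would give $V(A)>x(A)$, although $x\in C(V)$.
\end{proof}

Part (ii) does not extend to three dates, even if all coalitions are allowed to counter. In particular, individual rationality cannot be added to (T2).

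\begin{example}\label{ex:ir}
Take $n=4$, three equally likely states, and the tree whose only interim event is $E=\{\omega_1,\omega_2\}$. The weighted games $w_l=V_{\{\omega_l\}}$ are as follows, with all unspecified values equal to zero:
\begin{itemize}
\item $w_1(N)=4$, and $w_1(S)=2$ if $S\ne N$ contains $\{1,2\}$ or $\{1,3\}$;
\item $w_2(S)=1$ if $S$ contains $\{1,3\}$ or $\{1,4\}$;
\item $w_3=2\zeta_{\{2,3\}}$.
\end{itemize}
They are superadditive, and $(1,2,2,2)\in C(V)$. Suppose that a contract with nonnegative weighted payoffs $x^1,x^2,x^3$ has this expected payoff and is stable at all events of the tree, under some rule.

In the games $w_1$, $w_2$ and $w_1+w_2$, coalitions without agent 1 are worth zero. In such a game, a nonnegative payoff is unstable whenever the maximal excess is positive and is attained by a coalition $S$ contained in all the other maximizers. Indeed, $S$ can give a very small gain to its members other than 1 and the rest of its excess to agent 1, and then nobody counters.

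Since $w_3$ is convex, $x^3=(0,s,2-s,0)$ with $0\le s\le2$, and $x^1+x^2=(1,2-s,s,2)$. In $w_1+w_2$, the coalitions $\{1,2\}$ and $\{1,3\}$ have excesses $s-1$ and $2-s$, whose sum is $1$, and no other excess is positive. Stability at $E$ forces these two excesses to be equal, so
\[
x^1+x^2=\big(1,\tfrac12,\tfrac32,2\big).
\]
If $x^2_3>\frac12$, then $x^2_4<x^2_3$, and the above criterion applies in $w_2$ with $S=\{1,4\}$. Therefore $x^2_3\le\frac12$, which gives $x^1_3\ge1$. Also $x^1_1\le1$ and $x^1_2\le\frac12$. Now the criterion applies in $w_1$ with $S=\{1,2\}$, a contradiction.\hfill$\diamond$
\end{example}

\section{Conclusion}

Over efficient payoffs, the bargaining set with strict objections is subadditive on all TU-games. With a common probabilistic prior, this yields contracts which remain stable along any finite public information tree, whether or not the cores are empty. Among compatible priors, Theorem~\ref{th:main} identifies exactly the beliefs, information structures and counterobjection rules for which time consistency holds. In particular, it determines how far the bargaining set of \cite{GL} can be strengthened without losing this property: subsets and supersets of the objecting coalition may be forbidden to counter, but no other coalition.

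One question remains open. For superadditive games and a common probabilistic prior, Example~\ref{ex:ir} shows that a \emph{prescribed} ex-ante payoff may have no stable and individually rational implementation. We do not know whether, on every tree, \emph{some} individually rational contract is stable at all nodes. Theorem~\ref{th:two} proves this for two dates.

\end{document}
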